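# Minimax Regret for Nonlinear Control with Long Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lee, Ziemann and Matni (2025) control a nonlinearly parametrized system over $N$ episodes of length $T$ with regret $T^{1/(2\alpha)}\operatorname{polylog}(NT)$. They assume that the optimal policy is persistently exciting, and that an initial policy identifies the parameter with Łojasiewicz exponent $\alpha\in(1/4,1/2]$. We determine the minimax regret in their model for every $\alpha\in(0,1/2]$. For $\alpha>1/4$ it is $\Theta(T\log N)$. At $\alpha=1/4$ it jumps: with two or more unknown parameters, there are systems on which every learner wastes a number of episodes polynomial in $T$. We find the exact exponent of this polynomial, which has a second jump set by the smoothness of the dynamics. A certainty equivalent algorithm matches the lower bound up to logarithmic factors in $T$.

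## 1 Introduction

Learning to control is cheap when the optimal policy is itself an informative experiment, because the learner can then improve its model while playing well. Wang et al. (2025) proved this for systems that depend nonlinearly on an unknown parameter. Their regret is polylogarithmic in the number $N$ of episodes.

The dependence on the episode length $T$ is less well understood. Without mixing, the excitation of the optimal policy is only guaranteed to extend to policies within distance about $T^{-1/2}$ of it. To reach this neighborhood, Wang et al. use an initial policy for which the parameter error is at most a constant times the prediction error raised to a power $\alpha$. The resulting regret scales as $T^{1/(2\alpha)}$, and $\alpha$ is required to exceed $1/4$. **What is the true price of long episodes, and does anything happen at $\alpha=1/4$?**

### 1.1 Contribution

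**Theorem 1 (Informal).** *Suppose there are $d$ unknown parameters and the dynamics have $k$ bounded derivatives in them. If $\alpha>1/4$, the minimax regret is $\Theta(T\log N)$. If $\alpha\le1/4$, it is of order $T\log N+T\min\{N,T^\gamma\}$, up to powers of $\log T$ multiplying $T^\gamma$, where*

$$
\gamma=\frac1{2k}\cdot\frac{am}{a+m},\qquad a=\frac1\alpha-2,\qquad
m=\begin{cases}d-1,&\frac1{2k}<\alpha\le\frac14,\\[2pt] d,&\alpha\le\frac1{2k}.\end{cases}\tag{1}
$$

The setting of Wang et al. is $k=3$. Within their range of $\alpha$, their bound therefore improves to $T\log N$ and no further. For $d\ge2$, linear dependence on $T$ is impossible outside that range. For example, at $d=2$ and $\alpha=1/4$ the exponent of $T$ jumps from $1$ to $10/9$.

The obstruction is that the optimal policy can be highly informative while a policy a short distance away reveals almost nothing. The learner must then try candidates one at a time. The number $m$ is the dimension of the set of candidates that the initial policy can fail to separate.

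### 1.2 Related Work

**Logarithmic regret in control.** For linear systems, the boundary between logarithmic and square-root regret is studied by Cassel et al. (2020), Simchowitz and Foster (2020), Liu (2026) and Vignola et al. (2026). For nonlinear episodic systems, Wagenmaker et al. (2023) prove matching bounds on the excess cost when the parameters enter linearly. Lee et al. (2024) treat nonlinear parameters. They introduce the assumption $\alpha>1/4$ and leave tight burn-in times open. We know of no minimax lower bound in the model of Wang et al., and of no matching bounds for $\alpha\le1/4$.

**Burn-in costs.** Hiding a bump at one of many locations is a standard source of bandit lower bounds (Kleinberg, 2004; Dong et al., 2021). Rajaraman et al. (2023) separate burn-in from asymptotic regret for ridge bandits. Our construction must hide the bump while keeping persistent excitation, the Łojasiewicz inequality and a smooth optimal policy map, all with constants independent of $T$. Our $T\log N$ lower bound uses the classical method of summing estimation lower bounds over rounds.

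**Least squares on adaptive data.** Our upper bound uses least squares confidence bounds as in Russo and Van Roy (2013), and the determinant argument of Abbasi-Yadkori et al. (2011). Applying linear methods to local Taylor expansions follows Liu et al. (2021). Li (2026) analyzes a nonlinear self-tuning regulator by partitioning the parameter set into cells. Our covering bound for sublevel sets is in the spirit of Yomdin (1984).

### 1.3 Notation

We write $\mathcal B(x,r)$ for a closed Euclidean ball and $\mathsf B=\mathcal B(0,1)\subset\mathbb R^d$. Also, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\partial_v^i$ is the $i$th derivative in direction $v$. Derivative tensors carry the operator norm.

Fix integers $d\ge1$ and $k\ge3$, and reals $\alpha\in(0,1/2]$ and $L\ge1$. The positive constants $c,C,T_0$ depend only on these four numbers. Unnumbered constants may change between lines. We always take $T\ge T_0$ and $N\ge2$.

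## 2 Problem Formulation

An episode starts from a fixed state $x_1$ and follows

$$
x_{t+1}=f(x_t,u_t,\phi^*)+w_t,\qquad t=1,\dots,T,
$$

with independent noises $w_t\sim\mathcal N(0,\sigma^2I)$. Only $\phi^*\in\mathsf B$ is unknown. In episode $n$ the learner plays a policy $\pi_n$ and observes the trajectory. It may choose a given, possibly randomized, initial policy $\pi_0$ or any member of a class $\Pi=\{\pi_\theta:\theta\in\mathbb R^{d_\theta}\}$ of deterministic state feedbacks. With $J(\pi,\phi)=\mathbb E_\pi^\phi\sum_{t=1}^Tc_t(x_t,u_t)$, the regret is

$$
\operatorname{Regret}(N)=\sum_{n=1}^NJ(\pi_n,\phi^*)-N\min_{\pi\in\Pi}J(\pi,\phi^*).
$$

### 2.1 Certainty Equivalent Control

The problem data include a measurable selection $\theta^*(\phi)\in\arg\min_\theta J(\pi_\theta,\phi)$ for $\|\phi\|\le2$. Write $\pi^*(\phi)=\pi_{\theta^*(\phi)}$. The prediction error and the excitation matrix are

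$$
\operatorname{Err}_\pi^\psi(\phi)=\mathbb E_\pi^\psi\,\frac1T\sum_{t=1}^T\|f(x_t,u_t,\phi)-f(x_t,u_t,\psi)\|^2,
$$

$$
\Sigma_\pi^\psi=\mathbb E_\pi^\psi\,\frac1T\sum_{t=1}^TD_\phi f(x_t,u_t,\psi)^\top D_\phi f(x_t,u_t,\psi).
$$

We omit the superscript when $\psi=\phi^*$. The *loss* of a collection of episodes is $Q(\phi)=\sigma^{-2}\sum\|x_{t+1}-f(x_t,u_t,\phi)\|^2$, summed over all their transitions.

### 2.2 Assumptions

**Assumption 1 (Smoothness).** The dimensions $d_x,d_u,d_\theta$ and the numbers $\sigma,\sigma^{-1}$ are at most $L$, and $\|f(x,u,\phi)\|\le T^L$ for $\phi\in\mathsf B$. The map $f$ is four times differentiable in $(u,\phi)$. The following derivatives exist and have norm at most $L$ everywhere:

- $D_\phi^iD_u^jf$ for $i,j\le3$ and $1\le i+j\le4$;
- $D_\phi^if$ for $1\le i\le k$;
- $D_\theta^i\pi_\theta(x)$ for $1\le i\le4$, and $D_u^ic_t$ for $i=1,2$.

The remaining assumptions concern a parameter $\psi\in\mathsf B$.

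**Assumption 2 (Bounded costs).** $\mathbb E_\pi^\phi(\sum_tc_t)^2\le L^2T^2$ for all $\pi\in\{\pi_0\}\cup\Pi$ and $\phi\in\mathcal B(\psi,1/L)$.

**Assumption 3 (Smooth optimizer).** On $\mathcal B(\psi,1/L)$, the point $\theta^*(\phi)$ is stationary for $\theta\mapsto J(\pi_\theta,\phi)$, and the first three derivatives of $\theta^*$ have norm at most $L$.

**Assumption 4 (Łojasiewicz initial policy).** $\|\phi-\psi\|\le L\operatorname{Err}_{\pi_0}^\psi(\phi)^\alpha$ for all $\phi\in\mathsf B$.

**Assumption 5 (Exciting optimal policy).** $\Sigma^\psi_{\pi^*(\psi)}\succeq I/L$.

For $k=3$ these are the assumptions of Wang et al., with their constants collected into $L$ and with four conventions made explicit.

- The prediction error excludes the noise variance, as in Lee et al. (2024, Definition 2.1). Otherwise Assumption 4 would be vacuous near $\psi$.
- Assumption 4 is imposed on the parameter ball. For $\alpha<1/2$ it cannot hold on all of $\mathbb R^d$, because $f$ is Lipschitz in $\phi$.
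- The bounds on $D_u^ic_t$ come from Lee et al. (2024, Assumption 2.3), whose excess cost lemma Wang et al. invoke. The costs in our lower bounds do not depend on $u$.
- We let the bound on $f$ grow polynomially in $T$. The guarantee of Wang et al. depends on this bound only through its logarithm.

Call $\psi$ *admissible* if it satisfies Assumptions 2–5. The set $\mathsf A$ of admissible parameters is determined by the known problem data. The minimax regret is

$$
\mathcal R(N,T)=\sup_{\text{problems}}\ \inf_{\text{learners}}\ \sup_{\phi^*\in\mathsf A}\ \mathbb E[\operatorname{Regret}(N)],
$$

where the first supremum is over problems with horizon $T$ that satisfy Assumption 1 and have $\mathsf A\neq\emptyset$.

## 3 The Price of Fast Learning

Our learner first finds a set $\Psi$ of diameter at most $\kappa/\sqrt T$ that is likely to contain $\phi^*$, where $\kappa$ is the constant of Lemma 6. It then refines its estimate inside $\Psi$. This second stage plays the role of the second phase of Wang et al. The learner stops after $N$ episodes, wherever it is in the procedure.

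Let $\beta(n,\epsilon)=C_1\log(nT/\epsilon)$, with $C_1$ from Lemma 10. For sufficiently large constants $C_2,C_3$, set

$$
n_0=\lceil T^\gamma\log^2T\rceil,\qquad n_1=\lceil T^\gamma\log^{C_2}T\rceil,\qquad n_2=\lceil C_3\log(NT)\rceil .
$$

> **Algorithm 1: Search and Refine**
>
> *Search, if $\alpha>1/4$.* Play $\pi_0$ for $\lceil C_3\log N\rceil$ episodes. Let $\hat\phi$ minimize their loss over $\mathsf B$, and set $\Psi=\mathsf B\cap\mathcal B(\hat\phi,\kappa/(2\sqrt T))$.
>
> *Search, if $\alpha\le1/4$.* Repeat the following attempt with fresh data until $\operatorname{diam}\Psi\le\kappa/\sqrt T$.
> 1. Play $\pi_0$ for $n_0$ episodes.
> 2. For $i=1,\dots,n_1$, choose $\hat\phi_i\in\mathsf A$ whose loss on the attempt so far is within $1$ of the infimum over $\mathsf A$. Play $\pi^*(\hat\phi_i)$ once.
> 3. Draw $\hat\phi$ uniformly from $\hat\phi_1,\dots,\hat\phi_{n_1}$. Play $\pi_0$ and $\pi^*(\hat\phi)$ for $n_2$ episodes each. With $Q$ the loss of these $2n_2$ episodes, set $\Psi=\{\phi\in\mathsf B:Q(\phi)\le\min_{\mathsf B}Q+\beta(2n_2,(NT)^{-2})\}$.
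>
> *Refine.* Pick $\phi_0\in\Psi$. For $j=0,1,\dots$, play $\pi^*(\phi_j)$ for $2^j$ episodes, and let $\phi_{j+1}$ minimize their loss over $\Psi$.

Restricting Step 2 to $\mathsf A$ ensures that each model tried there predicts an informative episode. We make no claim about computational efficiency.

**Theorem 2.** *If $\alpha>1/4$, then*

$$
c\,T\log N\le\mathcal R(N,T)\le C\,T\log N .
$$

*If $\alpha\le1/4$ and $\gamma$ is given by (1), then*

$$
c\,T\Big(\log N+\min\Big\{N,\frac{T^\gamma}{\log^CT}\Big\}\Big)\le\mathcal R(N,T)\le C\,T\Big(\log N+\min\{N,T^\gamma\log^CT\}\Big).
$$

*The upper bounds hold for every $L$ and are attained by Algorithm 1. The lower bounds hold whenever $L\ge L_0(d,k,\alpha)$.*

As $d\to\infty$, the exponent $\gamma$ increases to $a/(2k)$. Taking $N=\lceil T^\gamma\rceil+1$ in the lower bound therefore gives the best exponent that does not depend on the dimension.

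**Corollary 3.** *Let $k=3$. A bound $\mathcal R(N,T)\le C\,T^p\log^C(NT)$ holds for all $d$ and $L$ if and only if*

$$
p\ge\begin{cases}1,&\alpha>1/4,\\[2pt] \dfrac23+\dfrac1{6\alpha},&\alpha\le1/4.\end{cases}
$$

*Proof sketch of Theorem 2.* At distance $h$ from $\phi^*$, Assumption 4 guarantees an average prediction error of order $h^{1/\alpha}$. A single episode can have error of order $h^2$, so informative episodes can have probability as small as $h^a$. Localizing to radius $h$ may thus cost $h^{-a}$ episodes, however long they are.

A function with $k$ bounded derivatives can contain a bump of width $\rho$ and height $\rho^k$. One episode detects such a bump when $\rho\gtrsim T^{-1/(2k)}$. Above this scale, a system can withhold information until the learner guesses the right cell. Below it, the system is indistinguishable from its Taylor polynomial, and least squares resolves a cell in polylogarithmically many episodes.

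It remains to count cells. For $\alpha\le1/(2k)$, the unresolved parameters can fill a ball of radius $h$. For larger $\alpha$, some derivative of order below $k$ is bounded away from zero, and they can at most fill a neighborhood of a hypersurface. Balancing $h^{-a}$ against the number of cells $(hT^{1/(2k)})^m$ gives $T^\gamma$. For $\alpha>1/4$, the initial policy is automatically persistently exciting, so no search over cells is needed. Appendices A and B give the full proofs. ∎

## 4 Hard Systems

Both examples have $\sigma=1$, $x_1=0$ and constant policies $\pi_\theta\equiv\theta\in\mathbb R^d$. The initial policy is $\pi_0\equiv0$. Since $\pi_0\in\Pi$, every episode contributes nonnegative regret.

Fix a smooth $8$-periodic function $\operatorname{saw}:\mathbb R\to[-3,3]$ with $\operatorname{saw}(v)=v$ on $[-2,2]$. Scalar functions act on vectors coordinatewise.

### 4.1 A Noisy Integrator

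Let $x_t\in\mathbb R^d$, with first coordinate $x_t^{(1)}$, and set

$$
x_{t+1}=(x_t\bmod2\pi\sqrt T)+\operatorname{saw}(u_t)-\phi+w_t,\qquad c_t=1-\cos\big(x_t^{(1)}/\sqrt T\big).\tag{2}
$$

**Proposition 4.** *For $L\ge L_0$, system (2) satisfies Assumption 1 and has $\mathsf A=\mathsf B$. Every learner has expected regret at least $cT\log N$ at some parameter in $\mathsf B$.*

### 4.2 A Gated Sensor

Let $\alpha\le1/4$ and $m\ge1$. Set

$$
h=T^{-\gamma/a},\quad q=h^a=T^{-\gamma},\quad \tau=\sqrt T\log T,\quad \rho=(16\tau/T)^{1/k},\quad \eta=T^{-1/2}.
$$

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathsf B$ and vanishes outside $\mathcal B(0,2)$. Define a function $g$, and a set $\Gamma$ on which it is constant, by

$$
\begin{aligned}
g(\phi)&=\|\phi\|^2\chi(\phi),&\Gamma&=\{\|\phi\|=h\},&&\text{if }\alpha>1/(2k),\\
g(\phi)&=\|\phi\|^k(1-\chi(\phi/h))\chi(\phi),&\Gamma&=\{\|\phi\|\le h\},&&\text{if }\alpha\le1/(2k).
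\end{aligned}
$$

Let $\Phi$ be the standard normal distribution function, and let $[\,\cdot\,]$ reduce each coordinate modulo $8$ into $[-4,4)$. The state is $x=(\xi^0,\xi,z,y,v,p)$, where $\xi,z,v\in\mathbb R^d$ and the other components are scalars. Write $\zeta_t=[\eta z_t+8\Phi(\xi_t)]$. The dynamics are

$$
\begin{aligned}
(\xi^0_{t+1},\xi_{t+1})&=T\,\mathbb 1\{x_t\ne0\}\,(1,\dots,1)+w_t^\xi,\\
z_{t+1}&=\zeta_t/\eta+\operatorname{saw}(u_t-\zeta_t)+w_t^z,\\
y_{t+1}&=w_t^y+\begin{cases}2T,&\text{if }y_t\ge\tau\text{ or }\Phi(\xi_t^0)\le q,\\ \max\{y_t,-T\}+\rho^k\chi([\zeta_t-\phi]/\rho),&\text{otherwise,}\end{cases}\\
v_{t+1}&=\mathbb 1\{y_t\ge\tau\}\,\phi+w_t^v,\\
p_{t+1}&=g(\phi)+w_t^p.
\end{aligned}\tag{3}
$$

The cost is $c_t=\mathbb 1\{y_t<\tau\}$. We say that the gate is *open* when $y_t\ge\tau$.

The variable $\zeta_t$ is a low-pass filter of the input. When it is close to $\phi$, the accumulator $y_t$ drifts upward and opens the gate. This removes the cost and turns on a direct measurement $v$ of $\phi$. The gate also opens by itself with probability about $q$, which together with the sensor $p$ supplies the Łojasiewicz inequality. Finally, $\xi$ makes $\zeta_2$ uniform, so that the expected cost depends only on $\theta-\phi$.

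**Proposition 5.** *For $L\ge L_0$, system (3) satisfies Assumption 1 and has $\Gamma\subset\mathsf A$. Every learner has expected regret at least*

$$
c\,T\min\{N,\ T^\gamma(\log T)^{-2-m/k}\}
$$

*at some parameter in $\Gamma$.*

In this system every policy satisfies the Łojasiewicz inequality on $\Gamma$. Moreover, the proof bounds the number of episodes needed to open the gate under arbitrary history-dependent inputs. Neither a different initial policy nor switching policies within episodes shortens this search.

## 5 Conclusion

In the model of Wang et al., the optimal regret is $\Theta(T\log N)$ when $\alpha>1/4$. For $\alpha\le1/4$, the learner also pays for about $T^\gamma$ episodes of search. We have not determined the logarithmic factors in this term. In particular, when $d=1$ and $1/(2k)<\alpha\le1/4$, we have $\gamma=0$, and our bounds do not decide whether the search takes an unbounded number of episodes.

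Our examples vary with $T$, have memory of length comparable to $T$, and are discontinuous in the state. The model permits all three features. The examples do not rule out the better dependence on $T$ that Wang et al. anticipate under mixing assumptions.

## Appendix A. Proofs of the Lower Bounds

Propositions 4 and 5 imply the lower bounds in Theorem 2, since a maximum of two terms is at least their average. When $m=0$, Proposition 4 alone suffices.

### A.1 Proof of Proposition 4

Every policy has $\operatorname{Err}_\pi^\psi(\phi)=\|\phi-\psi\|^2$ and $\Sigma_\pi^\psi=I$. The costs lie in $[0,2]$, and $\|f\|\le C\sqrt T$. Assumptions 1, 2, 4 and 5 follow.

Put $\Delta=\operatorname{saw}(\theta^{(1)})-\phi^{(1)}$. Modulo $2\pi\sqrt T$, the variable $x_{t+1}^{(1)}$ has law $\mathcal N(t\Delta,t)$. Hence we may take $\theta^*(\phi)=\phi$, which gives Assumption 3, and

$$
J(\pi_\theta,\phi)-J(\pi^*(\phi),\phi)=\sum_{t=0}^{T-1}e^{-t/(2T)}\big(1-\cos(t\Delta/\sqrt T)\big)\ge cT\min\{1,T\Delta^2\}.\tag{4}
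$$

To check the inequality, let $\lambda=|\Delta|/\sqrt T\le\pi$. If $T\lambda\le2\pi$, apply $1-\cos x\ge2x^2/\pi^2$ to the terms with $t\le T/2$. Otherwise, use $|\sum_{t<T}\cos t\lambda|\le\pi/\lambda\le T/2$.

Now restrict $\phi$ to the segment $[-1,1]$ of the first axis. Fix an episode $n$, let $\Delta_n$ be its value of $\Delta$, and put $r=1/(4\sqrt{nT})$. The laws of the preceding episodes under $\phi$ and $\phi+2r$ have Kullback–Leibler divergence at most $2nTr^2=1/8$. Their total variation distance is thus at most $1/4$, so

$$
\mathbb P_\phi(|\Delta_n|\ge r)+\mathbb P_{\phi+2r}(|\Delta_n|\ge r)\ge3/4 .
$$

Integrating over $\phi\in[-1,1-2r]$ shows that $|\Delta_n|\ge r$ with probability at least $1/4$ under the uniform prior. By (4), episode $n$ has Bayes regret at least $cT/n$. Summing over $n$ completes the proof. ∎

### A.2 Proof of Proposition 5

**Smoothness and costs.** We have $\|f\|\le CT$ and $c_t\in[0,1]$. The input enters only through $\operatorname{saw}$, and all mixed derivatives in $(u,\phi)$ vanish. The bump term is smooth in $\phi$, with $i$th derivative at most $C\rho^{k-i}$. The first $k$ derivatives of $g$ are bounded independently of $h$: on the annulus $h\le\|\phi\|\le2h$, the second choice of $g$ has $i$th derivative at most $Ch^{k-i}$. This gives Assumptions 1 and 2.

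**The optimal policy map.** Play $\pi_\theta$ with $\|\phi\|\le2$. The bump term vanishes at $t=1$, since $\zeta_1=(-4,\dots,-4)$. Almost surely $x_t\ne0$ for $t\ge2$.

Let $e_t=[\zeta_t-\theta]$. Since $\Phi(\xi_2)$ is uniform on $[0,1]^d$, the vector $e_2$ is uniform on $[-4,4)^d$ and independent of all noises other than $\xi_2$. For $t\ge2$,

$$
e_{t+1}=\big[e_t+\eta\operatorname{saw}(-e_t)+\eta w_t^z+8(\Phi(\xi_{t+1})-1)\big].\tag{5}
$$

Thus the joint law of $(e_t)_{t\ge2}$, $(\xi^0_t)$ and $(w^y_t)$ does not depend on $(\theta,\phi)$.

Since $[\zeta_t-\phi]=[e_t+\theta-\phi]$, the cost $J(\pi_\theta,\phi)$ is a periodic function of $\theta-\phi$. This function is smooth, because the costs are bounded functions of the state and the Gaussian likelihood is smooth in $\theta$. Let $\theta_0$ be a minimizer and select $\theta^*(\phi)=\phi+\theta_0$. Assumption 3 follows.

**A typical noise event.** Let $G$ be the event that, within one episode:

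- every coordinate of $\Phi(\xi_t^0,\xi_t)$ is at least $1-T^{-3}$ for all $t\ge3$;
- every sum of consecutive noises $w_t^y$ has absolute value less than $\tau$;
- $\big\|\eta\sum_{l=2}^{t-1}(1-\eta)^{t-1-l}w_l^z\big\|_\infty\le\sqrt\eta\log T$ for all $t$.

The coordinates of the last sum have variance at most $\eta$. Gaussian tail bounds give $\mathbb P(G^c)\le CT^2e^{-(\log T)^2/2}$ under any inputs. On $G$, an open gate stays open, because $2T-\tau\ge\tau$.

**Excitation.** Let $\omega(\pi,\phi)=1-J(\pi,\phi)/T$ be the expected fraction of time during which the gate is open. Take $\theta=\phi$, and suppose that $G$ holds and $\|e_2\|_\infty\le1$. Induction in (5) gives

$$
\|e_t\|_\infty\le(1-\eta)^{t-2}+\sqrt\eta\log T+8T^{-2}\le2 ,
$$

since $\operatorname{saw}$ is the identity throughout. As $\rho\ge T^{-1/6}$, we get $\|e_t\|\le\rho$ for all $t\ge T/4$.

From then on, $y_t$ has drift at least $16\tau/T$ until the gate opens. Since $(T/4-2)\cdot16\tau/T-\tau\ge\tau$, the gate is open from time $\lfloor T/2\rfloor$ onward. The event we assumed has probability at least $4^{-d}-\mathbb P(G^c)$. By optimality,

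$$
\omega(\pi^*(\phi),\phi)\ge\omega(\pi_\phi,\phi)\ge\mu_0:=4^{-d}/3 .\tag{6}
$$

The sensor $v$ gives $\Sigma_\pi^\phi\succeq\omega(\pi,\phi)I$, so Assumption 5 holds.

**The Łojasiewicz inequality.** On $G\cap\{\Phi(\xi_2^0)\le q\}$, the gate is open from time $3$ onward. Hence $\omega\ge q/4$ under every policy. For $\psi\in\Gamma$, $\phi\in\mathsf B$ and $\delta=\|\phi-\psi\|$, this gives

$$
\operatorname{Err}_\pi^\psi(\phi)\ge\tfrac14h^a\delta^2+(g(\phi)-g(\psi))^2 .
$$

If $\delta\le4h$, the first term is at least $c\delta^{a+2}=c\delta^{1/\alpha}$. If $\delta>4h$, then $\|\phi\|\ge3\delta/4>3h$. The second term is then at least $\delta^4/4$ for the first choice of $g$, where $1/\alpha\ge4$. It is at least $(3\delta/4)^{2k}$ for the second choice, where $1/\alpha\ge2k$. Since $\delta\le2$, both bounds are at least $c\delta^{1/\alpha}$. This proves Assumption 4, and so $\Gamma\subset\mathsf A$.

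**Finding the gate.** By (1),

$$
(hT^{1/(2k)})^m=T^\gamma.\tag{7}
$$

The set $\Gamma$ therefore contains $M=\lceil cT^\gamma(\log T)^{-m/k}\rceil$ points $\phi_1,\dots,\phi_M$ at mutual distances at least $5\rho$. Put

$$
n=\min\Big\{N,\Big\lfloor\Big(\frac{\mu_0}{32}\Big)^2\frac M{\log^2T}\Big\rfloor\Big\}.
$$

Fix any learner, and let $E$ be the event that the gate opens at some time in the first $n$ episodes.

Let $P_i$ be the law of these episodes under $\phi_i$, with the drift of $v$ deleted. The deletion changes nothing until the gate first opens, so $P_i(E)$ is the true probability of $E$ under $\phi_i$. Let $P_0$ be the law with the bump term deleted as well. It does not depend on $i$, because $g$ is constant on $\Gamma$.

Under $P_0$, the gate stays closed in any episode in which $G$ holds and $\Phi(\xi_2^0)>q$. Thus

$$
P_0(E)\le n\big(q+\mathbb P(G^c)\big)\le\mu_0/4 .
$$

As functions of $\zeta$, the $M$ bumps have disjoint supports. The chain rule for relative entropy gives

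$$
\sum_{i=1}^M\operatorname{KL}(P_0\,\|\,P_i)\le\tfrac12nT\rho^{2k}=128\,n\log^2T .
$$

By the inequalities of Pinsker and Jensen,

$$
\frac1M\sum_iP_i(E)\le P_0(E)+\sqrt{64\,n\log^2T/M}\le\mu_0/2 .
$$

For some $i$, the expected cost of the first $n$ episodes is therefore at least $nT(1-\mu_0/2)$. By (6), the optimal cost is at most $nT(1-\mu_0)$. The expected regret is at least $\mu_0nT/2$. ∎

## Appendix B. Proofs of the Upper Bounds

Throughout, $\phi^*$ is admissible and $\delta=\|\phi-\phi^*\|$. By Assumption 2, one episode contributes regret at most $2LT$. In particular, the total is at most $2LTN$.

### B.1 Results for Persistently Exciting Policies

Parts (b) and (c) of the next lemma are due to Wang et al. (2025), building on Wagenmaker et al. (2023) and Lee et al. (2024).

**Lemma 6.** *Let $r_0=(2L^3)^{-1/2}$. There is a constant $\kappa\in(0,r_0]$ such that:*

*(a) For every policy, $\big|\operatorname{Err}_\pi(\phi)^{1/2}-\|\phi-\phi^*\|_{\Sigma_\pi}\big|\le L\delta^2/2$. In particular, if $\Sigma_\pi\succeq I/(2L)$ and $\delta\le r_0$, then $\operatorname{Err}_\pi(\phi)\ge\delta^2/(8L)$.*

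*(b) If $\delta\le1/L$, then $J(\pi^*(\phi),\phi^*)-J(\pi^*(\phi^*),\phi^*)\le CT^2\delta^2$.*

*(c) If $\delta\le\kappa/\sqrt T$, then $\Sigma_{\pi^*(\phi)}\succeq I/(2L)$.*

*Proof.* Part (a) follows from Taylor's theorem and Minkowski's inequality.

For (b), let $\ell$ be the log-density of the state path under $\pi_\theta$, and let $\mathcal C=\sum_tc_t(x_t,\pi_\theta(x_t))$. Differentiating twice along a unit direction in $\theta$ gives

$$
J''=\mathbb E\big[\mathcal C''+2\mathcal C'\ell'+\mathcal C\,(\ell'^2+\ell'')\big].
$$

Here $\ell'$ is a sum of $T$ Gaussian martingale differences with bounded conditional variances. Hence $\|\ell'\|_{L^4}\le C\sqrt T$. The variables $\mathcal C,\mathcal C',\mathcal C'',\ell''$ have $L^2$ norms at most $CT$. So $|J''|\le CT^2$, and (b) follows from Assumption 3.

For (c), the state path laws under $\pi^*(\phi)$ and $\pi^*(\phi^*)$ have divergence at most $CT\delta^2$. The integrand defining $\Sigma_{\pi_\theta}$ is bounded by $L^2$ and is $C$-Lipschitz in $\theta$. By Pinsker's inequality, the two excitation matrices differ by at most $C\sqrt T\delta$. ∎

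**Lemma 7.** *If $\alpha>1/4$, then $\operatorname{Err}_{\pi_0}(\phi)\ge c\delta^2$ for all $\phi\in\mathsf B$.*

*Proof.* Let $v$ be a unit vector, with sign chosen so that $\langle v,\phi^*\rangle\le0$. For $0<s\le1$, let $\phi$ be the projection of $\phi^*+sv$ onto $\mathsf B$. The projection moves the point by at most $s^2/2$, so $s/2\le\delta\le s$. Assumption 4 and Lemma 6(a) give

$$
(s/(2L))^{1/(2\alpha)}\le\operatorname{Err}_{\pi_0}(\phi)^{1/2}\le s\|v\|_{\Sigma_{\pi_0}}+Ls^2 .
$$

Since $1/(2\alpha)<2$, taking $s$ to be a small constant shows that $\Sigma_{\pi_0}\succeq cI$. Lemma 6(a) now proves the claim for $\delta$ below a constant. Assumption 4 proves it for larger $\delta$. ∎

**Lemma 8.** *Let $\Psi\subset\mathsf B$ be compact and contain $\phi^*$. Suppose that $\operatorname{Err}_\pi(\phi)\ge\lambda\delta^2$ on $\Psi$ for a constant $\lambda>0$. If $\hat\phi$ minimizes over $\Psi$ the loss of $n$ episodes of $\pi$, then*

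$$
\mathbb P\big(nT\|\hat\phi-\phi^*\|^2>s\big)\le C(e^{-cs}+e^{-cn})\qquad\text{for all }s\ge0.
$$

*Proof.* Write $\phi=\phi^*+\delta v$ with $\|v\|=1$. The empirical prediction error of one episode, divided by $\delta^2$, is

$$
\frac1T\sum_t\Big\|\int_0^1D_\phi f(x_t,u_t,\phi^*+r\delta v)\,v\,dr\Big\|^2 .
$$

This is bounded and Lipschitz in $(\delta,v)$, with constants independent of $T$. Apply Hoeffding's inequality on a net of constant size. With probability at least $1-Ce^{-cn}$, the empirical error averaged over the $n$ episodes is at least $\lambda\delta^2/2$ on all of $\Psi$.

On this event, $Q(\hat\phi)\le Q(\phi^*)$ implies

$$
\tfrac\lambda2\,nT\|\hat\phi-\phi^*\|\le2\sup_{\phi\in\mathsf B}\|W(\phi)\|,\qquad W(\phi)=\sum D_\phi f(x_t,u_t,\phi)^\top w_t .
$$

Each coordinate of $W(\phi)$ is sub-Gaussian with variance proxy $CnT$. Each coordinate of $W(\phi)-W(\phi')$ has proxy $CnT\|\phi-\phi'\|^2$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives $\mathbb P(\sup_{\mathsf B}\|W\|^2>snT)\le Ce^{-cs}$, which proves the lemma. ∎

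**Lemma 9.** *If $\phi^*\in\Psi$ and $\operatorname{diam}\Psi\le\kappa/\sqrt T$, the refinement stage has expected regret at most $CT\log N$.*

*Proof.* By Lemma 6(a) and (c), Lemma 8 applies in every epoch, conditionally on the past. Since $T\|\phi_j-\phi^*\|^2\le\kappa^2$ always, integrating the tail gives $\mathbb E\,T\|\phi_j-\phi^*\|^2\le C2^{-j}$. By Lemma 6(b), each of the at most $1+\log_2N$ epochs has expected regret at most $CT$. ∎

### B.2 Results for the Search

For one episode, define

$$
S(\phi)=\sigma^{-2}\sum_t\|f(x_t,u_t,\phi)-f(x_t,u_t,\phi^*)\|^2,\qquad H_\pi(\phi)=\mathbb E_\pi^{\phi^*}\min\{1,S(\phi)\}.
$$

We have $0\le S(\phi)\le L^2T\delta^2/\sigma^2$ and $\mathbb ES(\phi)=T\operatorname{Err}_\pi(\phi)/\sigma^2$. Concavity of $\min\{1,\cdot\}$ then gives

$$
H_\pi(\phi)\ge c\,\delta^{-2}\operatorname{Err}_\pi(\phi)\min\{1,T\delta^2\}.\tag{8}
$$

**Lemma 10.** *There is a constant $C_1$ with the following property. Play $n$ episodes with adaptively chosen policies $\pi_l$, and let $\epsilon\in(0,1/2)$. Let $S_l$ be the value of $S$ in episode $l$, and let $Q_i$ be the loss of the first $i$ episodes. With probability at least $1-\epsilon$, for all $i\le n$ and $\phi\in\mathsf B$,*

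$$
Q_i(\phi)-Q_i(\phi^*)\ge\frac12\sum_{l\le i}S_l(\phi)-\beta(n,\epsilon),\qquad
\sum_{l\le i}S_l(\phi)\ge\frac12\sum_{l\le i}H_{\pi_l}(\phi)-\beta(n,\epsilon).
$$

*Proof.* Fix $\phi$. Then $Q_i(\phi)-Q_i(\phi^*)=\sum_{l\le i}S_l-2Z_i$, where

$$
Z_i=\sigma^{-2}\sum\langle w_t,f(x_t,u_t,\phi)-f(x_t,u_t,\phi^*)\rangle
$$

is summed over the first $i$ episodes. Both

$$
\exp\Big(\frac{Z_i}2-\frac18\sum_{l\le i}S_l\Big)\qquad\text{and}\qquad\exp\sum_{l\le i}\Big(\frac12H_{\pi_l}-\min\{1,S_l\}\Big)
$$

are supermartingales. For the second, use $e^{-x}\le1-x/2$ on $[0,1]$.

Apply Ville's maximal inequality and a union bound on an $\epsilon/(nT)$-net of $\mathsf B$, with total failure probability $\epsilon/2$. By Markov's inequality, $\sum\|w_t\|\le CnT/\epsilon$ with probability at least $1-\epsilon/2$. On that event, all terms in the lemma are $CnT/\epsilon$-Lipschitz in $\phi$. The bounds therefore extend to $\mathsf B$ at the cost of an additive constant. ∎

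The next lemma accounts for the value $m=d-1$.

**Lemma 11.** *Let $g:\mathbb R^d\to\mathbb R$ satisfy $\|D^ig\|\le L$ for $1\le i\le k$. Suppose that $|\partial_{v_0}^jg(\phi^*)|\ge c_1$ for a constant $c_1>0$, a unit vector $v_0$ and some $1\le j<k$. If $R$ and $r$ are below a sufficiently small constant, then*

$$
Z=\{\phi\in\mathcal B(\phi^*,R):|g(\phi)|\le r^k\}
$$

*is covered by $C(1+R/r)^{d-1}$ balls of radius $Cr$.*

*Proof.* There is a constant $c_2$ such that $|\partial_v^jg|\ge c_1/2$ on $U=\mathcal B(\phi^*,c_2)$ for all unit vectors $v$ within $c_2$ of $v_0$. Choose a finite set $\mathcal V$ of such vectors on which no nonzero homogeneous polynomial of degree at most $k$ vanishes identically. By equivalence of norms,

$$
\max_{v\in\mathcal V}|\partial_v^ig|\ge c\|D^ig\|\qquad(1\le i\le k).
$$

By rotation, this constant and $|\mathcal V|$ can be taken independent of $v_0$.

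*A nearby zero set.* Fix $\phi\in Z$. Put $A_i=\max_{v\in\mathcal V}|\partial_v^ig(\phi)|$ for $0\le i<k$, and $A_k=L$. Let $i(s)$ be the largest index maximizing $A_is^i$. It is nondecreasing in $s$.

For a large constant $K$, consider the scales $s=r,Kr,\dots,K^kr$. If $r$ is small, then at each of them $A_js^j\ge c_1s^j/2$ exceeds both $A_0\le s^k$ and every $A_ls^l$ with $l>j$. Hence $1\le i(s)\le j$, and two consecutive scales $s$ and $Ks$ share an index $i$. For this index,

$$
A_{i-1}\le sA_i,\qquad A_l\le(Ks)^{i-l}A_i\quad(i<l\le k).
$$

Choose $v\in\mathcal V$ attaining $A_i$. Given a constant $K'$, take $K$ sufficiently large compared with it. Taylor's theorem then gives $\|D^ig-D^ig(\phi)\|\le A_i/2$ on $\mathcal B(\phi,K's)$. On this ball, $|\partial_v^ig|\ge A_i/2$ and $\|D^ig\|\le C_4A_i$, where $C_4$ depends on neither $K$ nor $K'$.

Take $K'=3+2C_4$. On $\mathcal B(\phi,s)$ we have $|\partial_v^{i-1}g|\le(1+C_4)A_is$, so moving at most $2(1+C_4)s$ along $\pm v$ reaches a zero of $\partial_v^{i-1}g$. With $C_5=K'K^k$, every line in direction $v$ that meets $\mathcal B(\phi,r)$ therefore contains a zero of $\partial_v^{i-1}g$ in $\mathcal B(\phi,C_5r)$. Call $(i,v)$ the *type* of $\phi$.

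*Counting.* Take a maximal $3C_5r$-separated subset of $Z$, and consider its points of one type $(i,v)$. Their balls of radius $C_5r$ are disjoint and lie in $U$. Since $i\le j$ and $\partial_v^jg$ does not vanish on $U$, Rolle's theorem allows at most $k$ zeros of $\partial_v^{i-1}g$ in $U$ on each line in direction $v$.

The projections along $v$ of the balls of radius $r$ therefore overlap at most $k$-fold. They lie in a $(d-1)$-dimensional ball of radius $R+r$. So there are at most $k(1+R/r)^{d-1}$ points of each type, and the number of types is bounded. ∎

**Lemma 12.** *Let $\alpha\le1/4$. In each attempt of Algorithm 1, $\|\hat\phi-\phi^*\|\le\kappa/\sqrt T$ with probability at least $3/4$.*

*Proof.* Apply Lemma 10 to the $n_0+n_1$ episodes of Steps 1 and 2, with $\epsilon=1/20$. Call its event $E$, and put $b=2\beta(n_0+n_1,1/20)+2\le C\log T$. Since $\phi^*\in\mathsf A$, on $E$ we have

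$$
\sum_{l<n_0+i}S_l(\hat\phi_i)\le b\qquad(1\le i\le n_1).\tag{9}
$$

In particular, every $\hat\phi_i$ lies in $\mathsf V=\{\phi\in\mathsf B:\sum_{l\le n_0}S_l(\phi)\le b\}$.

**The set $\mathsf V$ has small radius.** Let $h=T^{-\gamma/a}\ge T^{-1/(2k)}$. On $E$, each $\phi\in\mathsf V$ satisfies $n_0H_{\pi_0}(\phi)\le C\log T$. By (8) and Assumption 4,

$$
\delta^a\min\{1,T\delta^2\}\le Ch^a/\log T.
$$

Hence $\mathsf V\subset\mathcal B(\phi^*,R)$ with $R=h(C/\log T)^{1/a}$. For large $T$, we have $R\le\min\{h,r_0\}$, and $R$ is small enough for Lemma 11.

**The set $\mathsf V$ meets few cells.** Call a ball of radius $r_1=(\sqrt T\log^2T)^{-1/k}$ a *cell*. We claim that on $E$, outside an event of probability at most $1/20$, the set $\mathsf V$ is covered by $T^\gamma\log^CT$ cells. If $m=d$, this follows from the radius bound and identity (7).

Suppose instead that $\alpha>1/(2k)$. Choose a constant $\delta_1\le1$ with $\frac12(\delta_1/L)^{1/\alpha}\ge4L^2\delta_1^{2k}$, and a point $\phi'=\phi^*+\delta_1v_0\in\mathsf B$ with $\|v_0\|=1$. For an episode of Step 1, consider the stacked vector

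$$
Y(\phi)=T^{-1/2}\big(f(x_t,u_t,\phi)-f(x_t,u_t,\phi^*)\big)_{t\le T}.
$$

The variable $\|Y(\phi')\|^2$ is at most $L^2$ and has mean at least $(\delta_1/L)^{1/\alpha}$. So $\|Y(\phi')\|\ge2L\delta_1^k$ with probability at least $c$. This happens in one of the $n_0$ episodes, except with probability $(1-c)^{n_0}\le1/20$.

For such an episode, let $g(\phi)=\langle Y(\phi),Y(\phi')\rangle/\|Y(\phi')\|$. Its first $k$ derivatives are bounded by $L$. Also $g(\phi^*)=0$ and $g(\phi')\ge2L\delta_1^k$. By Taylor's theorem, $|\partial_{v_0}^jg(\phi^*)|\ge\delta_1^k/k$ for some $1\le j<k$.

On $\mathsf V$ we have $|g|\le\sigma\sqrt{b/T}\le r^k$, where $r=(\log T/\sqrt T)^{1/k}$. Lemma 11 and (7), which also holds for $m=0$, cover $\mathsf V$ by $CT^\gamma$ balls of radius $Cr$. Each of these is covered by $\log^CT$ cells. This proves the claim.

**Each cell has few revealing rounds.** For a constant $c_0>0$ chosen below, call round $i$ of Step 2 *revealing* if $S_{n_0+i}(\hat\phi_i)\ge c_0$. Suppose that, on $E$, some cell contains the estimates of $K=\lceil\log^3T\rceil$ revealing rounds. Number these rounds $1,\dots,K$ in order.

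Let $z_j$ be the vector of all monomials of degree less than $k$, including the constant, in the displacement of the $j$th estimate from the center of the cell. Its dimension and norm are at most $C$. Expand $\sigma^{-1}\sqrt T\,Y$ for the $l$th of these episodes about that center. At the $j$th estimate it equals $F_lz_j$, for a matrix with $\|F_l\|\le C\sqrt T$, plus an error of norm at most $C\sqrt Tr_1^k=C\log^{-2}T$.

Put $V_j=I+\sum_{l<j}F_l^\top F_l$. The revealing property and (9) give

$$
\|F_jz_j\|^2\ge c_0/2,\qquad z_j^\top V_jz_j\le C+2b+CK\log^{-4}T\le C\log T .
$$

Consequently,

$$
\frac{\det V_{j+1}}{\det V_j}\ge1+\frac{\|F_jz_j\|^2}{z_j^\top V_jz_j}\ge1+\frac c{\log T}.
$$

This gives $\log\det V_{K+1}\ge c\log^2T$. But $\|V_{K+1}\|\le1+CKT$ gives $\log\det V_{K+1}\le C\log T$, a contradiction for large $T$. On the events above, there are thus at most $T^\gamma\log^CT$ revealing rounds in total. The exponent $C$ here does not depend on $C_2$.

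**Inaccurate estimates are often revealing.** Call round $i$ *inaccurate* if $\kappa/\sqrt T<\|\hat\phi_i-\phi^*\|\le r_0$. Condition on the past of such a round, and let $X=\min\{1,S_{n_0+i}(\hat\phi_i)\}$.

The estimate $\hat\phi_i$ is admissible, and $S$ is symmetric in its two parameters. We may therefore apply Lemma 6(a) and (8) with the roles of $\hat\phi_i$ and $\phi^*$ exchanged. This gives $\mathbb E^{\hat\phi_i}X\ge c$ under the policy $\pi^*(\hat\phi_i)$.

To transfer this bound to $\phi^*$, let $\nu$ be the first $t$ at which the partial sum defining $S$ reaches $1$, with $\nu=T$ if there is none. Then $X$ is determined by $x_1,\dots,x_\nu$. The likelihood ratio of this stopped path is $\Lambda=\exp(Z'-S'/2)$, where $Z'$ and $S'$ are the sums from the proof of Lemma 10, restricted to the transitions $t<\nu$ of this episode. Since $S'<1$,

$$
\mathbb E^{\phi^*}\Lambda^2=\mathbb E^{\phi^*}\big[e^{2Z'-2S'}e^{S'}\big]\le e .
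$$

By the Cauchy–Schwarz inequality, $\mathbb E^{\phi^*}X\ge c^2/e=:2c_0$. An inaccurate round is therefore revealing with conditional probability at least $c_0$.

**Conclusion.** By Azuma's inequality, with probability at least $19/20$,

$$
c_0\cdot\#\{\text{inaccurate rounds}\}\le\#\{\text{revealing rounds}\}+C\sqrt{n_1}.
$$

Take $C_2$ large. With probability at least $17/20$, all estimates are then within $r_0$ of $\phi^*$ and at most $n_1/10$ rounds are inaccurate. The uniformly drawn estimate is within $\kappa/\sqrt T$ of $\phi^*$ with probability at least $17/20-1/10=3/4$. ∎

### B.3 Proof of the Upper Bounds in Theorem 2

**The case $\alpha>1/4$.** By Lemmas 7 and 8, $\mathbb P(\phi^*\notin\Psi)\le1/N$ when $C_3$ is large. The search costs at most $CT\log N$, and the failure event contributes at most $2LT$. Lemma 9 bounds the rest by $CT\log N$.

**The case $\alpha\le1/4$.** Apply Lemma 10 to Step 3 with $\epsilon=(NT)^{-2}$, and write $\beta'=\beta(2n_2,\epsilon)$. On its event, $\phi^*\in\Psi$ regardless of $\hat\phi$. On the same event, every $\phi\in\Psi$ satisfies

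$$
n_2\big(H_{\pi_0}(\phi)+H_{\pi^*(\hat\phi)}(\phi)\big)\le10\beta' .\tag{10}
$$

Suppose also that $\|\hat\phi-\phi^*\|\le\kappa/\sqrt T$. Then $\operatorname{Err}_{\pi_0}(\phi)+\operatorname{Err}_{\pi^*(\hat\phi)}(\phi)\ge c\delta^2$ on $\mathsf B$. This follows from Lemma 6 for $\delta\le r_0$, and from Assumption 4 otherwise. By (8) and (10), every $\phi\in\Psi$ has

$$
\min\{1,T\delta^2\}\le C\beta'/n_2\le\kappa^2/4
$$

once $C_3$ is large. Hence $\operatorname{diam}\Psi\le\kappa/\sqrt T$.

By Lemma 12, each attempt thus ends the search with conditional probability at least $1/2$. The expected number of search episodes is at most $2(n_0+n_1+2n_2)$. At most $N$ attempts begin, so refinement starts with $\phi^*\notin\Psi$ with probability at most $N\epsilon\le1/N$. Lemma 9 now gives

$$
\mathbb E[\operatorname{Regret}(N)]\le4LT(n_0+n_1+2n_2)+2LT+CT\log N\le CT\big(\log N+T^\gamma\log^CT\big).
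$$

Combining this with the bound $2LTN$ completes the proof. ∎
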